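# A superlinear worst-case coupling threshold for synchronization from all cohesive phases in frequency-dependent Kuramoto trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the spectral coupling condition of Jafarian, Yi, Pirani, Sandberg and Johansson can be improved. We consider $n$ oscillators on a tree of diameter at most $d$, with exogenous frequencies in $[1,1+\sigma]$, $0<\sigma\le1$. We ask for the worst-case coupling threshold above which every solution synchronizes in frequency, given that neighboring phases start within a fixed angle $\eta>0$. A stable phase-locked state exists once the coupling exceeds $\sigma n/4$. We prove that, for large $n$ and $d$, the threshold is nevertheless of order $\sigma nd$ if $d\le n^{1/3}$, and lies between the orders $\sigma n^{4/3}$ and $\sigma n^{3/2}$ otherwise. We also give a spectral condition that suffices for all trees, positive frequencies and initial phases, and our examples attain it up to a constant factor. The lower bounds concern synchronization from every cohesive initial state, as opposed to almost every one.

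## I. Introduction

The Kuramoto model is a standard description of synchronization in oscillator networks. In its frequency-dependent version, the response of each oscillator to its neighbors is proportional to its own frequency [1], [2]. Jafarian et al. [1] studied this version on trees. For initial phase differences of at most $\frac\pi2-\varepsilon$ across each edge, they proposed the synchronization condition

$$\kappa\ge\frac{\Delta}{\lambda\cos\varepsilon}.\tag{1}$$

Here $\kappa$ is the coupling coefficient, $\Delta$ is the largest frequency difference across an edge, and $\lambda$ is the smallest eigenvalue of a weighted edge Laplacian.

On a tree, the existence of a phase-locked state is decided exactly by a cut condition [3], [4]. For bounded frequencies it requires a coupling of order at most $n$, whereas $1/\lambda$ can be as large as $n$ times the diameter. One may therefore expect that the eigenvalue in (1) is an artifact of the proof.

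*Main contributions:* We show that it is not. We construct trees with bounded frequencies on which some solution starts with arbitrarily small edge differences and slips forever, at a coupling of order $R/\lambda$, where $R$ is the range of the frequencies. In these trees $1/\lambda$ can be as large as order $n^{4/3}$ (Proposition 1). Conversely, $\kappa\ge50R/\lambda$ synchronizes every solution on every tree (Proposition 2).

Together, these results give the order of the worst-case threshold for large diameters up to $n^{1/3}$. They also show that (1) is not sufficient as stated. In the worst case it must be multiplied by a factor of the order of the diameter, for large diameters up to $n^{2/3}$ (Proposition 4). For unrestricted diameter a gap remains between the exponents $4/3$ and $3/2$.

Unlike [3], [4], we study the fate of all cohesive solutions. The convergence conditions in [5]–[7] restrict the initial phases to a half circle or a smaller set, which cohesiveness along edges does not ensure. The distinction between locking and pathwise thresholds was studied for complete graphs in [8]. The closest examples known to us are stars in which non-synchronous motion coexists with a stable locked state [9], [10]. From them we borrow the idea of a node that turns freely because the forces of its neighbors cancel. We know of no earlier superlinear lower bound for trees with bounded frequencies.

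Section II formulates the problem. Sections III and IV prove the lower and upper bounds. Section V applies them to condition (1), and Section VI concludes.

## II. Preliminaries and problem formulation

Let $G(\mathcal V,\mathcal E)$ be a tree with $n\ge2$ nodes and oriented edges. Its incidence matrix $B$ is defined so that $(B^Tg)_e$ is the value of $g$ at the head of $e$ minus its value at the tail. Deleting $e$ leaves two components, and $S_e$ denotes the one containing the head. The set of neighbors of node $i$ is $\mathcal N_i$.

**Notation.** The Euclidean norm is $|\cdot|$. For node masses $m_i>0$, we write $M=\operatorname{diag}(m_i)$, $m(S)=\sum_{i\in S}m_i$ and $\|g\|^2=\sum_i m_ig_i^2$. Means over nodes are weighted by mass. The sine acts entrywise.

### A. Problem formulation

Consider

$$\dot\theta_i=\omega_i-\frac{\kappa}{m_i}\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j),\qquad\theta_i\in\mathbb R,\quad\omega_i>0.\tag{2}$$

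The model of [1] has $m_i=1/\omega_i$, and the original Kuramoto model has $m_i=1$. All lemmas and propositions below hold for both choices. Put

$$A=B^TM^{-1}B,\qquad\Delta=\max_{(i,j)\in\mathcal E}|\omega_i-\omega_j|,\qquad R=\max_{i,j}|\omega_i-\omega_j|,$$

and let $\lambda>0$ be the smallest eigenvalue of $A$.

**Definition 1.** A state is *$\eta$-cohesive* if $|\theta_i-\theta_j|\le\eta$ on every edge. A solution *synchronizes* if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$. It *slips* if

$$\liminf_{t\to\infty}\max_{i,j}|\dot\theta_i-\dot\theta_j|>0\quad\text{and}\quad\liminf_{t\to\infty}\frac1t\max_{i,j}|\theta_i-\theta_j|>0.$$

The threshold $\kappa_\eta$ is the least $K\ge0$ such that, for every $\kappa>K$, all solutions with $\eta$-cohesive initial state synchronize.

Our aim is to estimate $\kappa_\eta$ in the worst case. Let $\Omega$ be the mean of $\omega$, and set

$$\nu_i=\frac{\omega_i-\Omega}{\kappa},\qquad p_e=\sum_{i\in S_e}m_i\nu_i,$$

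so that $Bp=M\nu$. We pass to the frame rotating at speed $\Omega$ and use $\kappa t$ as time. With $x=B^T\theta$ and $f=\sin x-p$, system (2) becomes

$$M\dot\theta=-Bf,\qquad\dot x=-Af.\tag{3}$$

An equilibrium exists exactly when $\max_e|p_e|\le1$, which is the cut condition of [3], [4]. Under strict inequality, $x=\arcsin p$ is exponentially stable. For frequencies in $[1,1+\sigma]$ this holds whenever $\kappa>\sigma n/4$.

Define

$$V=\sum_e(1-\cos x_e),\quad U=V-p^Tx,\quad D=\|\dot\theta\|^2=f^TAf,\quad E(t)=\int_0^tD.$$

**Lemma 1.** The following hold for (3).

1. $\dot U=-D$ and $p^Tx=\sum_im_i\nu_i\theta_i$.
2. $f_e=-\sum_{i\in S_e}m_i\dot\theta_i$. Hence $|f_e|\le\sqrt{m(S_e)D}$.
3. $|f|^2\le D/\lambda$ and $|p|^2\le\|\nu\|^2/\lambda$.
4. $1/\lambda$ is the least constant $C$ such that $\min_c\|g-c\mathbf 1\|^2\le C|B^Tg|^2$ for all $g$.
5. If $x(t)$ is bounded, it converges to an equilibrium and the solution synchronizes.

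*Proof.* Item 1 follows from $\nabla U=f$ and $Bp=M\nu$. For item 2, sum (3) over $S_e$ and apply Cauchy–Schwarz. Item 3 uses $f^TAf=D$ and $p^TAp=\|\nu\|^2$. Item 4 holds because $A$ and $M^{-1/2}BB^TM^{-1/2}$ have the same nonzero eigenvalues. Item 5 is LaSalle's principle, since the zeros of $f$ are isolated. ∎

## III. The coupling strength: a lower bound

We first describe the mechanism informally. A single node, the rotor, sits between two heavy anchors in antiphase, whose forces on it cancel. A heavy driver pulls on the rotor through a path of length $L$, which acts as a soft spring. A force of order $1/L$ then suffices to turn the rotor by half a revolution. This takes time of order $L^2$, during which the anchors move by order $L^2/n$. Their balance survives if $L^2/n\ll1/L$. Since the driver supplies a force of order $\sigma n/\kappa$, slipping should be possible at $\kappa\asymp\sigma nL$ for $L\ll n^{1/3}$.

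### A. The network

Fix $\eta\in(0,\pi/2)$ and put $r=\lceil2\pi/\eta\rceil$.

**Assumption 1.** The number $\sigma\in(0,1]$ and the positive integers $n,L,\ell$ run through a sequence with

$$L\to\infty,\qquad L^3/n\to0,\qquad\ell^2/(nL)\to0.$$

Statements made under this assumption hold far enough along the sequence. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\sigma$, in time, and over the solutions considered.

Let $b=\lfloor(n/4)^{1/(2r)}\rfloor$. The tree has three parts.

- The *spring* is a path $v_0,\dots,v_L$. Its end $v_0$ is the *rotor*.
- The *anchors* $T_+$ and $T_-$ are identical trees whose roots $a_\pm$ are joined to $v_0$. Each root has $b^r$ children, each node at depth $1,\dots,r$ has $b$ children, and the nodes at depth $r+1$ are leaves. An anchor has $N=(\frac14+o(1))n$ nodes, of which a fraction $1-o(1)$ are leaves.
- The remaining $(\frac12+o(1))n$ nodes form paths, called *legs*, attached to $v_L$. Each leg has $\ell$ nodes, except possibly for one shorter leg. The legs and $v_L$ form the *driver*.

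The $j$th node of a leg has frequency $1+\sigma j/\ell$. All other nodes have frequency $1$. Thus $m_i\in[\frac12,1]$, and $m_i=1$ outside the legs.

Orient the edges away from $v_0$. Label the edge $v_0a_\pm$ by $\pm$ and the edge $v_{j-1}v_j$ by $j$. Set

$$q=\frac{5\pi}4,\qquad\kappa=\frac{2N(\Omega-1)L}{q},\qquad\text{so that}\quad p_+=p_-=-\frac q{2L}.$$

Since $\Omega-1\ge(\frac18-o(1))\sigma$, we have $\kappa\ge\sigma nL/100$.

To bound $\lambda$, take $c=g_{v_L}$ in Lemma 1(4) and use Cauchy–Schwarz along paths to $v_L$. Each leg contributes at most $\ell^2$ times the sum of its squared edge differences. The other nodes are within distance $2L$ of $v_L$, and together contribute at most $2nL$ times the sum over the other edges. With Lemma 1(3), this gives

$$\frac1\lambda\le2nL,\qquad\|\nu\|=O\Big(\frac1{L\sqrt n}\Big),\qquad|p|^2=O\Big(\frac1L\Big).\tag{4}$$

Define $\psi$ and $w$ by $x_+=-\psi-w$ and $x_-=-\pi-\psi+w$. Then $\psi$ is the angle of the rotor, and $w$ measures the departure of $a_\pm$ from antiphase. We have

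$$\begin{aligned}\cos x_++\cos x_-&=-2\sin\psi\sin w,\\ f_+-f_-&=-2\sin\psi\cos w,\\ f_0:=-(f_++f_-)&=2\cos\psi\sin w-q/L.\end{aligned}\tag{5}$$

Let $\alpha_\pm$ be the mean phases of the anchors and $\beta$ the mean phase of the driver. Put $\bar w=\frac12(\pi-\alpha_++\alpha_-)$. Lemma 1(2) gives

$$\dot{\bar w}=\frac{f_+-f_-}{2N}=-\frac{\sin\psi\cos w}{N}.\tag{6}$$

If $S$ is an anchor or the driver, its mean phase minus the phase of its root equals $\sum_{e\subset S}\frac{m(S_e)}{m(S)}x_e$. The squared coefficients satisfy

$$\sum_{e\subset S}\Big(\frac{m(S_e)}{m(S)}\Big)^2=\begin{cases}O(b^{-r})=O(n^{-1/2})&\text{for an anchor},\\O(\ell^2/n)=o(L)&\text{for the driver}.\end{cases}\tag{7}$$

In particular, $\bar w-w$ is a linear form in the anchor edges, of norm $O(n^{-1/4})=o(L^{-1/2})$. It vanishes when the two anchors have the same edge values.

Let $\mathcal X$ be the set of states in which, within each anchor, all edges entering depth $k$ share one value $\zeta_k\in[-\frac\pi2,\frac\pi2]$, for $1\le k\le r+1$. The flow preserves this symmetry. With $\zeta_0=x_\pm$, $b_1=b^r$, $b_2=\dots=b_{r+1}=b$ and $b_{r+2}=0$,

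$$\dot\zeta_k=\sin\zeta_{k-1}-(1+b_k)\sin\zeta_k+b_{k+1}\sin\zeta_{k+1}.$$

Since $b_{k+1}\le b_k$, this field does not point outward at $\zeta_k=\pm\frac\pi2$. Hence $\mathcal X$ is forward invariant.

By a *symmetry* we mean a composition of the exchange of the two anchors (with their edges $\pm$) and shifts by $\pm2\pi$ of edges outside the anchors. Symmetries preserve the flow and $\mathcal X$, and they multiply $\sin\bar w$ by $\pm1$.

Finally, let $x^*\in\mathcal X$ be the equilibrium with $x_-^*=-\pi-\arcsin p_-$ and $x_e^*=\arcsin p_e$ on all other edges. At $x^*$ we have $\psi=0$ and $w=\bar w=\arcsin\frac q{2L}$.

### B. A solution that slips

We will show that every equilibrium of low energy has a neighborhood from which $\sin\bar w$ never changes sign. A solution that separates the two signs must then avoid all these neighborhoods. Define

$$H=V-\tfrac16\sin^2\bar w,\qquad h=2-L^{-1/2}.$$

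**Lemma 2.** Under Assumption 1, the subsets $\{H\le h\}$ and $\{H\le3\}$ of $\mathcal X$ are forward invariant, and $\sin\bar w\ne0$ on the first. Every equilibrium in $\mathcal X$ with $h\le H\le3$ is the image of $x^*$ under a symmetry. Both $V(x^*)$ and $H(x^*)$ equal $2+O(1/L)$.

*Proof.* Lemma 1 and (4) give

$$\dot V\le-D+\|\nu\|\sqrt D,\qquad|\sin x|\le\sqrt{2nLD}+O(L^{-1/2}).\tag{8}$$

On anchor edges $|x_e|\le\frac\pi2|\sin x_e|$, so

$$|\bar w-w|=o(L^{-1/2})\,|\sin x|=o\big(\sqrt{nD}+1/L\big).\tag{9}$$

Also $|\sin2w|=|\sin(x_+-x_-)|\le2\sqrt{ND}+q/L$, and $|\dot{\bar w}|\le\sqrt{D/N}$. Therefore

$$\Big|\frac d{dt}\sin^2\bar w\Big|\le3D+O\Big(\frac{\sqrt D}{L\sqrt n}\Big),\qquad\dot H\le-\frac D2+O\Big(\frac{\sqrt D}{L\sqrt n}\Big).$$

Consider a point where $\dot H\ge0$, for instance an equilibrium. There $D=O(1/(nL^2))$, so $|\sin x|^2=O(1/L)$ by (8). Call an edge *flipped* if $\cos x_e<0$. If $k$ edges are flipped, then $V=2k+O(1/L)$. If exactly one of the edges $\pm$ is flipped, then $\sin^2\bar w=O(1/L)$. Otherwise $\sin^2\bar w=1-O(1/L)$.

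Thus either $H>7/2$, or $H$ is within $O(1/L)$ of $-\frac16$, $\frac{11}6$ or $2$. The last value occurs exactly when there is a single flipped edge and it is one of $\pm$. This proves the statements about equilibria. It also gives $\dot H<0$ on the levels $h$ and $3$, which proves invariance.

Suppose that $H\le h$ and $\sin\bar w=0$. Then $V=H<2$, so $|\sin x|^2\le2V<4$. The first equality in (9) gives $\sin w=o(L^{-1/2})$. By (5), $V\ge2-2|\sin w|>h$, a contradiction. ∎

The next lemma is the main step. It is where the value of $q$ and the full condition $L^3/n\to0$ are used.

**Lemma 3.** Under Assumption 1, every solution starting in $\mathcal O=\{x\in\mathcal X:|x-x^*|<n^{-2}\}$ satisfies $\sin\bar w(t)>0$ for all $t\ge0$.

*Proof.* Let $z$ be the restriction of $x-x^*$ to the edges other than $\pm$. Let $\xi$ be $\beta-\frac12(\alpha_++\alpha_-)$ minus its value at $x^*$. Put

$$Z=\sqrt L\,|z|,\qquad u=2L\sin w,\qquad\bar u=2L\sin\bar w.$$

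By (7) and the observation following it,

$$\xi=\psi+\sum_{j=1}^Lz_j+o(Z),\qquad u=\bar u+o(Z).\tag{10}$$

Initially $\xi=o(1)$, $\bar u=q+o(1)$, $H=2+O(1/L)$ and $|U-U(x^*)|\le n^{-4}$. Let $\tau\in(0,\infty]$ be the first time at which one of the inequalities

$$H>h,\qquad|z|<\tfrac12,\qquad|\xi|<\tfrac12,\qquad\bar w>0$$

fails. We show that the last three cannot fail at $\tau$. All estimates below concern finite times $t\le\tau$.

*Step 1: the bound on $z$.* By (10), $\psi=O(\sqrt L)$. Hence

$$p^T(x-x^*)=q\psi/L+O(|p||z|)=O(L^{-1/2}).$$

Since $U(t)=U(0)-E$, we get $V=2-E+O(L^{-1/2})$. Then $H\ge h$ implies

$$E+\tfrac16\sin^2\bar w=O(L^{-1/2}).\tag{11}$$

By continuity $\bar w=o(1)$, and so $w=o(1)$.

Using (5), the identity $U(t)=U(0)-E$ reads

$$\Phi(z)+E=\frac{q\psi}L-2\sin\psi\sin w+O(n^{-4}),$$

where

$$\Phi(z)=\sum_{e\ne\pm}\big(\cos x_e^*-\cos(x_e^*+z_e)-z_e\sin x_e^*\big).$$

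The right side of the identity is $o(1)$, and $\Phi(z)\ge|z|^2/3$ for $|z|\le\frac12$. Thus $|z|=o(1)$. It follows that $\Phi(z)=(\frac12+o(1))|z|^2$ and $f_j=(1+o(1))z_j$ for $1\le j\le L$.

Along the spring, $\dot\theta_{v_j}=f_{j+1}-f_j$ for $0\le j<L$. Hence $|f_j-f_0|\le\sqrt{LD}$. Combining these facts with (5), (10) and $\sum_{j=1}^L|z_j|\le Z$ yields

$$\big(\tfrac12+o(1)\big)Z^2+LE=q\psi-u\sin\psi+o(1),\tag{12}$$

$$|\xi-\psi|\le(1+o(1))Z,\tag{13}$$

$$|\xi-\psi+q-u\cos\psi|\le\sqrt{L^3D}+o(Z).\tag{14}$$

*Step 2: the bound on $\xi$.* Call a time *quiet* if $nD\le L^{-1/2}$. The anchors and the driver have mass of order $n$, so $|\dot\xi|=O(\sqrt{D/n})$. At times that are not quiet this is $O(L^{1/4}D)$. By (11), the total variation of $\xi$ over those times is $O(L^{-1/4})$.

At a quiet time, $L^3D=o(1)$ and $f_\pm=o(1)$. By (5), $\psi=k\pi+o(1)$ for some integer $k$. Relations (13) and (14) give $|\psi|+|u|=O(1+Z)$, and then (12) gives $Z=O(1)$. Consequently,

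$$\tfrac12(\xi-k\pi)^2\le qk\pi+o(1),\qquad(-1)^k\bar u=\xi-k\pi+q+o(1).$$

Recall that $q=5\pi/4$ and $|\xi|\le\frac12$. The first relation excludes $k<0$. It also excludes $k\ge3$, because $\frac12(3\pi-\frac12)^2>39$, $3q\pi<38$, and the gap grows with $k$.

For $k=1$ the second relation gives $\bar u=-\xi-\frac\pi4+o(1)$. For $k=2$ it gives $\bar u=\xi-\frac{3\pi}4+o(1)$. Both contradict $\bar u\ge0$. So $k=0$, and the first relation gives $\xi=o(1)$.

Now compare any time with the last quiet time before it, or with time $0$ if there is none. This shows that $\xi=o(1)$ up to time $\tau$.

*Step 3: the sign of $\bar w$.* Suppose that $\tau<\infty$ and $\bar w(\tau)=0$. Let $t_1<\tau$ be the last time at which $\bar u=\frac18$. On $[t_1,\tau]$ we have $|u|\le\frac18+o(Z)$. Hence (12) and (13) give $Z=O(1)$ and the improved bound $E=O(1/L)$.

At times in $[t_1,\tau]$ with $L^3D\le\frac1{64}$, relation (14) and Step 2 give

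$$\Big|\psi-\frac{5\pi}4\Big|\le\frac14+o(1).$$

At these times $\sin\psi<0$, so $\dot{\bar u}>0$ by (6). The remaining times have total length at most $64L^3E(\tau)=O(L^2)$, and $|\dot{\bar u}|\le2L/N$ always. Therefore

$$\tfrac18=\bar u(t_1)-\bar u(\tau)\le O(L^3/n)=o(1),$$

a contradiction.

It follows that either $\tau=\infty$, or $H(\tau)=h$ and $\sin\bar w(\tau)>0$. In the first case $0<\bar w=o(1)$ forever. In the second case Lemma 2 preserves the sign of $\sin\bar w$ after $\tau$. ∎

It remains to reach $\{H\le3\}$ from cohesive states. For $\vartheta\in[0,2\pi]$, let $x^\vartheta(t)$ be the solution that starts with the value $\vartheta/(r+1)$ on each edge inside $T_+$, and $0$ on all other edges. Its initial state is $\eta$-cohesive and lies in $\mathcal X$.

**Lemma 4.** Under Assumption 1, at time $t_0=b^{-1/2}$ the solution $x^\vartheta$ satisfies, uniformly in $\vartheta$,

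$$V=1-\cos\vartheta+o(1),\qquad\sin\bar w=\cos(\vartheta/2)+o(1).$$

*Proof.* Deleting the edges $\pm$ leaves three trees. For any one of them, let $B'$, $x'$ and $V'$ be its incidence matrix, edge vector and share of $V$. Put $g=B'\sin x'$. The deleted edges act on a single node of mass $1$, with force at most $2$. Since $|\nu|\le1$ and $m_i\le1$,

$$\dot V'=g^T\dot\theta\le-|g|^2+3|g|\le-\tfrac12|g|^2+\tfrac92.$$

For the tree containing the spring, $V'(0)=0$, so $V'(t_0)=o(1)$.

In an anchor, $g$ equals $\sin\zeta_k-b_{k+1}\sin\zeta_{k+1}$ at depth $k$, with the first term absent at the root. The vector of first terms has norm $|\sin x'|$. The vector of second terms has norm at least $\sqrt b\,|\sin x'|$. As $|\sin x'|^2\ge V'$ on $\mathcal X$, we obtain $|g|^2\ge(\sqrt b-1)^2V'$. Since $N=O(b^{2r})$ with $r$ fixed,

$$V'(t_0)\le Ne^{-(\sqrt b-1)^2t_0/2}+\frac9{(\sqrt b-1)^2}=o(1).$$

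By (7), $\theta_{a_\pm}=\alpha_\pm+o(1)$ at time $t_0$.

Initially $\alpha_+-\theta_{v_0}=\vartheta+o(1)$, because almost all anchor nodes are leaves, and $\alpha_--\theta_{v_0}=0$. Both differences have derivative $O(1)$, and $t_0=o(1)$. Thus $x_+(t_0)=\vartheta+o(1)$ and $x_-(t_0)=o(1)$, which proves both claims. ∎

The final step is a shooting argument of Ważewski type [11].

**Proposition 1.** For each $\eta\in(0,\pi/2)$ there is $c_\eta>0$ with the following property. Let $0<\sigma\le1$, and let $n,L,\ell$ be positive integers with

$$1/c_\eta\le L\le c_\eta n^{1/3},\qquad\ell\le c_\eta\sqrt{nL}.$$

Then there are a tree with $n$ nodes and diameter at most $2(L+\ell)$, frequencies in $[1,1+\sigma]$, and a coupling $\kappa$ such that

$$R=\sigma,\qquad\Delta=\frac\sigma\ell,\qquad\frac1\lambda\le2nL,\qquad\kappa\ge\frac{\sigma nL}{100}\ge\frac R{200\lambda},$$

and some solution of (2) with $\eta$-cohesive initial state slips.

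*Proof.* If no $c_\eta$ worked, counterexamples for $c_\eta=1,\frac12,\frac13,\dots$ would form a sequence satisfying Assumption 1. We may therefore work under that assumption. The network of Section III-A has the listed parameters, so it remains to find the solution.

Let $\mathcal G_\pm\subset\mathcal X$ be the union of $\{H<h,\ \pm\sin\bar w>0\}$ and those images of $\mathcal O$ under symmetries on which $\pm\sin\bar w>0$. Both sets are open in $\mathcal X$. By Lemmas 2 and 3, a solution that meets $\mathcal G_\pm$ has $\pm\sin\bar w>0$ from then on.

Let $I_\pm$ be the set of $\vartheta$ for which $x^\vartheta$ meets $\mathcal G_\pm$. These sets are disjoint and open in $[0,2\pi]$. Lemma 4 gives $0\in I_+$ and $2\pi\in I_-$. By connectedness, some $\vartheta$ belongs to neither.

By Lemmas 2 and 4, the corresponding solution lies for all $t\ge t_0$ in

$$\{x\in\mathcal X:H\le3\}\setminus(\mathcal G_+\cup\mathcal G_-).$$

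This set is compact modulo the $2\pi$ shifts, and it contains no equilibrium by Lemma 2. Hence $D\ge D_0>0$ on it. Since $\sum_im_i\dot\theta_i=0$, the spread of the velocities stays bounded away from zero. Finally, $p^Tx=V-U\ge D_0(t-t_0)-U(t_0)$, so the spread of the phases grows at least linearly. ∎

**Remark 1.** The slipping solution is found by shooting between basins of attraction, and we do not claim that such solutions have positive measure. By continuous dependence, for any prescribed number of full turns there is an open set of $\eta$-cohesive initial states from which some edge makes that many.

## IV. The coupling strength: upper bounds

By Lemma 1(1) and $V\ge0$,

$$E(t)\le p^Tx(t)+U(0).\tag{15}$$

We will bound $p^Tx$ by a fraction of $E$. To measure the growth of an angle, we integrate a periodic weight that vanishes at the equilibria. This device is a variant of the Bakaev–Guzh technique [12]. In this section, "const" denotes a quantity that may depend on the network and the solution, but not on time.

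Root the tree at a node $o$ such that every component of $G-o$ has at most half the total mass. Orient the edges away from $o$, and give edge $e$ the *length* $\lambda m(S_e)$. The next lemma is a tree version of the principle that a spectral gap forces concentration [13].

**Lemma 5.** Every edge has length at most $2$. Moreover, there are weights $W_{ij}\ge0$, supported on pairs joined by a path of length at most $12$, such that for all $g$

$$\min_c\sum_im_i|g_i-c|\le\frac32\sum_{i,j}W_{ij}|g_i-g_j|,\qquad\sum_{i,j}W_{ij}(g_i-g_j)^2\le5\|g\|^2.$$

*Proof.* Fix an edge $e$. For $i\in S_e$, let $\rho_i$ be the length of the path from the tail of $e$ to $i$. Set $\rho_i=0$ elsewhere. Summing over edges gives $|B^T\rho|^2=\lambda\sum_im_i\rho_i$. The support of $\rho$ has at most half the mass, so Lemma 1(4) yields

$$\|\rho\|^2\le2\min_c\|\rho-c\mathbf 1\|^2\le2\sum_im_i\rho_i\le2\sqrt{m(S_e)}\,\|\rho\|.$$

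Thus $\|\rho\|^2\le4m(S_e)$. It follows that $e$ has length at most $2$, and that $C_e=\{i\in S_e:\rho_i\le4\}$ carries at least three quarters of the mass of $S_e$.

We partition the nodes into blocks. The root block consists of the nodes within length $4$ of $o$. Recursively, for each edge $e$ leaving a block away from $o$, the set $C_e$ is a child block. The children of a block have total mass at most one third of its own.

Let $C(i)$ be the parent of the block containing $i$, where the root block counts as its own parent. Put $W_{ij}=m_im_j/m(C(i))$ for $j\in C(i)$, and $W_{ij}=0$ otherwise. Pairs of positive weight are within length $4+4+4$. The row sums are $m_i$ and the column sums are at most $\frac43m_j$, which gives the second inequality.

For the first, shift $g$ to have mean zero on the root block, and let $\bar g_C$ be its mean on a block $C$. Then

$$\sum_im_i|g_i|\le\sum_{i,j}W_{ij}|g_i-g_j|+\sum_im_i|\bar g_{C(i)}|.$$

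The last sum is at most $\frac13\sum_jm_j|g_j|$, and the claim follows. ∎

**Proposition 2.** On any tree with any positive frequencies, every solution of (2) synchronizes if $\kappa>0$ and $\kappa\ge50R/\lambda$.

*Proof.* We have $|\nu_i|\le\lambda/50$, so $|p_e|$ is at most $\frac1{50}$ times the length of $e$. Hence $|p_e|\le\frac1{25}$. If $W_{ij}>0$, the sum of $|\arcsin p_e|$ along the path from $i$ to $j$ is at most $\frac\pi2\cdot\frac{12}{50}<\frac\pi8$.

Choose an interval $[k\pi-\frac\pi2,k\pi+\frac\pi2]$ containing $x_e$, and let $x_e^\circ$ be the zero of $\sin(\cdot)-p_e$ in it. The product formula for a difference of sines gives $|x_e-x_e^\circ|\le2|f_e|$. Let $\tilde\theta$ be the mean-zero vector with $B^T\tilde\theta=x-x^\circ$. By Lemma 1,

$$\|\tilde\theta\|\le2|f|/\sqrt\lambda\le2\sqrt D/\lambda.$$

The periodic function $\chi(y)=\max\{0,\operatorname{dist}(y,\pi\mathbb Z)-\frac\pi8\}$ has average $9\pi/64$. Whenever $W_{ij}>0$, the first paragraph gives $\chi(\theta_i-\theta_j)\le|\tilde\theta_i-\tilde\theta_j|$. A primitive of $\chi$ differs from $9\pi y/64$ by a bounded function, so

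$$|\theta_i(t)-\theta_j(t)|\le\frac{64}{9\pi}\int_0^t|\tilde\theta_i-\tilde\theta_j|\,|\dot\theta_i-\dot\theta_j|+\text{const}.$$

Multiply by $W_{ij}$ and sum. Cauchy–Schwarz and both inequalities of Lemma 5 give

$$\min_c\sum_im_i|\theta_i-c|\le\frac32\cdot\frac{64}{9\pi}\cdot\frac{10}\lambda E+\text{const}\le\frac{35}\lambda E+\text{const}.\tag{16}$$

Since $\sum_im_i\nu_i=0$, this implies $p^Tx\le0.7E+\text{const}$. By (15), $E$ is bounded. By (16), so is $x$, and Lemma 1(5) applies. ∎

When $1/\lambda$ is much larger than $n^{3/2}$, the following bound is better.

**Proposition 3.** On any tree with frequencies in $[1,1+\sigma]$, $0<\sigma\le1$, every solution of (2) synchronizes if $\kappa\ge13\sigma n^{3/2}$.

*Proof.* Fix nodes $i\ne j$, and orient the edges of the path between them from $i$ to $j$. For a sequence indexed by these edges and extended by zero at both ends, let $\operatorname{TV}$ denote its total variation.

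Deleting the path edges partitions the tree. By Lemma 1(2), each increment of $f$ along the path is the sum of $m_k\dot\theta_k$ over one part. The increments of $p$ have the same form in terms of $\nu$. Therefore

$$\operatorname{TV}(f)\le\sqrt{nD},\qquad\operatorname{TV}(p)\le\sigma n/\kappa\le1.$$

Put $\gamma_e=2f_e\sin x_e=2f_e(f_e+p_e)$. As a function of $x_e$, it has average $1$. Using $|\sin x_e|\le1$ and $|f_e|\le\min\{2,\operatorname{TV}(f)\}$, we get $\operatorname{TV}(\gamma)\le8\operatorname{TV}(f)$. Summation by parts along the path, with $\max_k|\dot\theta_k|\le\sqrt{2D}$, gives

$$\Big|\sum_e\gamma_e\dot x_e\Big|\le12\sqrt n\,D.$$

Integrating, $|\theta_j-\theta_i|\le12\sqrt n\,E+\text{const}$ for all $i,j$. Thus

$$p^Tx\le\frac{\sigma n}\kappa\cdot12\sqrt n\,E+\text{const}\le\frac{12}{13}E+\text{const}.$$

By (15), $E$ is bounded. Hence $x$ is bounded, and Lemma 1(5) applies. ∎

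## V. Application: the worst-case threshold and the correction of (1)

We begin with a small example in which Proposition 3 of [1] fails as stated.

**Example 1.** Take the frequency-dependent model on a path with frequencies $11,12,13,14$. Then $\Delta=1$ and $\lambda\ge11(2-\sqrt2)$, so (1) holds for $\kappa=0.16$ and $\varepsilon=0.2$. On the middle edge, however, $\kappa|p_e|=622/3875>0.16$. Thus $|f_e|$ is bounded away from zero, and no solution synchronizes.

This particular defect is easy to remove. Since $Ap=B^T\omega/\kappa$, the condition $\kappa>\sqrt{n-1}\,\Delta/\lambda$ guarantees a stable equilibrium. The next result shows that no constant multiple of this condition guarantees synchronization from all cohesive states.

Fix $\eta\in(0,\pi/2)$ and $\sigma\in(0,1]$, and consider all trees with $n$ nodes and diameter at most $d$. We define two worst-case quantities.

- $K(n,d)$ is the supremum of $\kappa_\eta$ over these trees and all frequencies in $[1,1+\sigma]$.
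- $F(n,d)$ is the supremum of $\kappa_\eta\lambda/\Delta$ over these trees and all nonconstant positive frequencies. It is the factor by which $\Delta/\lambda$ must be multiplied to give a valid condition.

**Proposition 4.** There are $c,d_0>0$, depending only on $\eta$, such that for all $n,d\ge d_0$

$$c\,\sigma n\min\{d,n^{1/3}\}\le K(n,d)\le\sigma n\min\{50d,\,13\sqrt n\},$$

$$c\min\{d,n^{2/3}\}\le F(n,d)\le50d.$$

In particular, $K(n,d)=\Theta(\sigma nd)$ for $d_0\le d\le n^{1/3}$, and $F(n,d)=\Theta(d)$ for $d_0\le d\le n^{2/3}$.

*Proof.* If all frequencies are at least $1$, then $m_i\le1$. Lemma 1(4) and Cauchy–Schwarz along paths give $1/\lambda\le nd$. The upper bounds on $K$ now follow from Propositions 2 and 3. The upper bound on $F$ follows from Proposition 2 and $R\le d\Delta$.

For the lower bounds, apply Proposition 1 with $L=\lfloor\min\{d/4,\,c_\eta n^{1/3}\}\rfloor$. The choice $\ell=1$ gives $K(n,d)\ge\sigma nL/100$. The choice $\ell=\lfloor\min\{d/4,\,c_\eta\sqrt{nL}\}\rfloor$ gives $F(n,d)\ge\ell/200$, and this $\ell$ is at least a constant times $\min\{d,n^{2/3}\}$. In both cases the diameter is at most $2(L+\ell)\le d$. ∎

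## VI. Conclusions

We have shown that the eigenvalue in the condition of [1] reflects a real obstruction to synchronization from all cohesive phases. The condition becomes valid, even for arbitrary initial phases, when the largest edge difference is replaced by $50$ times the frequency range. In this form it is tight up to a constant factor on trees with bounded frequencies whose threshold reaches order $n^{4/3}$, although a stable locked state needs only order $n$.

Two questions remain open. The first is the exact worst-case exponent for unrestricted diameter, which lies between $4/3$ and $3/2$. The second is whether superlinear coupling is also needed for synchronization from almost every initial state.
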